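\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=\textup{(\textbf{\alph*})},leftmargin=0.9cm}
\newcommand\R{\mathbb{R}}
\newcommand\gf{\varphi}
\newcommand\eps{\varepsilon}
\newcommand\env{\varphi^p_\gamma}
\newcommand\prox{\mathrm{prox}^p_{\gamma\varphi}}
\newcommand\cE{\mathcal{E}}
\newcommand\cU{\mathcal{U}}
\newcommand\Tp{\mathcal{T}_{\rm prox}}
\newcommand\Ts{\mathcal{T}_{\rm sub}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title{Sublinear dependence on the initial gap: Upper and lower bounds for two-level smoothing of Lipschitz weakly convex functions}
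\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complexity bounds of the two-level smoothing method ItsDEAL are linear in the initial objective gap $\Delta$. We determine how far this dependence can be improved for $G$-Lipschitz, $\rho$-weakly convex costs in unrestricted dimension. Fix an order $p\in(1,2]$, a sufficiently small smoothing parameter $\gamma$, and a tolerance $\eps\le10^{-4}G$ for the gradient of the high-order Moreau envelope. As $\Delta\to\infty$, the optimal number of evaluations of the cost and its proximal operator is
\[
\Delta\exp\Big(-\Theta\Big(\frac{\eps}{G}\sqrt{\log\Delta}\Big)\Big).
\]
The upper bound is attained by a deterministic extrapolation scheme with inexact proximal points. The lower bound holds for randomized algorithms with exact ones. For the usual Moreau envelope and all $N=\rho\Delta/\eps^2\ge10^5$, we also show that the subgradient complexity is $(G/\eps)^2N\exp(-\Theta((\eps/G)\sqrt{\log N}))$, up to a universal factor. Hence the known lower bound $\Omega(\rho G^2\Delta/\eps^4)$ is valid exactly when $\log N=O(G^2/\eps^2)$, and fails for larger gaps.
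\end{abstract}

\section{Introduction}\label{sec:intro}
We are concerned with the problem
\[
\min_{x\in\R^n}\ \gf(x),
\]
in which $\gf:\R^n\to\R$ is $G$-Lipschitz and \textit{$\rho$-weakly convex}, i.e., $\gf+\frac\rho2\|\cdot\|^2$ is convex. The starting point is the origin, and $\gf(0)-\inf\gf\le\Delta$. We call $\Delta$ the \textit{initial gap}. Since $\gf$ may be nonsmooth, stationarity is measured through a smoothing. For $p\in(1,2]$ and $\gamma>0$, set
\[
Q(y;x):=\gf(y)+\frac1{p\gamma}\|x-y\|^p,\qquad
\prox(x):=\mathop{\rm argmin}_yQ(y;x),\qquad \env(x):=\min_yQ(y;x).
\]
The last two objects are the \textit{high-order proximal operator} (HOPE) and the \textit{high-order Moreau envelope} (HOME) \cite{ItsDEAL,KAlens}. A point $x$ is \textit{$\eps$-stationary} if $\|\nabla\env(x)\|\le\eps$. The choice $p=2$, $\gamma=1/(2\rho)$ gives the usual criterion of weakly convex optimization \cite{DD19}.

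Kabgani and Ahookhosh \cite{ItsDEAL} proposed ItsDEAL, whose lower level approximates HOPE and whose upper level takes descent steps for HOME. They bound the number of iterations by $O(\Delta_0\widehat\varrho^{-1}\eps^{-(1+\vartheta)})$ \cite[Section~4.4]{ItsDEAL}. Here $\Delta_0$ is the initial gap of the envelope plus error terms, and $\widehat\varrho,\vartheta$ are the parameters of their decrease condition. The bound comes from dividing the gap by the decrease of one iteration, as does the bound $O(\rho G^2\Delta/\eps^4)$ for subgradient methods \cite{DD19,DG19}. With fixed parameters, ItsDEAL does need $\Omega(\Delta)$ iterations on $\gf(x)=|Gx-\Delta|$, because its steps have bounded length. We ask how much a different upper level can save.

The available lower bounds suggest that nothing can be saved. Carmon et al.\ \cite{CDHS} prove a bound linear in $\Delta$ for smooth functions, but the Lipschitz constant of their hard function grows with $\Delta$. For Lipschitz weakly convex functions and small $\eps$, Li and Pan \cite[Theorem~3.1]{LP} prove that randomized algorithms need $\Omega(\rho G^2\Delta/\eps^4)$ subgradient queries, provided that
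\begin{equation}\label{eq:range}
\Delta\le\frac{G^2}{\rho}\exp\Big(\frac{G^2}{200\,\eps^2}\Big).
\end{equation}
Liu and Wu \cite{LW} independently reach the same exponential range, also for parallel algorithms, and ask how far the linear dependence persists. They show that the dependence is polylogarithmic in each fixed dimension, with a constant exponential in the dimension. To our knowledge, no dimension-free $o(\Delta)$ upper bound was known, and no near-linear lower bound was known beyond the range \eqref{eq:range}.

\subsection{Contribution}
Our results are stated in terms of
\begin{equation}\label{eq:E}
N:=\frac{\rho\Delta}{\eps^2},\qquad \cE_c(N):=N\exp\Big(-c\,\frac\eps G\sqrt{\log N}\Big),\qquad c_0:=\frac1{4320}.
\end{equation}
Throughout, $\gamma$ satisfies the smallness condition \eqref{eq:adm} below, which reads $\rho\gamma<1$ for $p=2$.
\begin{description}
\item[(i)] (\textbf{A sublinear algorithm}) We introduce Recursive Extrapolated Descent (RED). It keeps the inexact lower level of ItsDEAL and adds line searches at many scales. For $\eps\le G$ and $N\ge2$, it uses $O(\cE_{c_0}(N_p))$ evaluations of HOPE and of $\gf$, where $N_p:=\Delta\gamma^{-1/(p-1)}\eps^{-p/(p-1)}$ (Theorem~\ref{th:upper}). This is $o(\Delta)$, uniformly in the dimension.

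\item[(ii)] (\textbf{A lower bound for all large gaps}) For $\eps\le10^{-4}G$ and $N\ge10^5$, every randomized algorithm needs $\Omega(\cE_{440}(N))$ exact HOPE evaluations, or $\Omega((G/\eps)^2\cE_{440}(N))$ subgradient queries, in a sufficiently high dimension (Theorem~\ref{th:lower}). There is no upper restriction on $\Delta$.

\item[(iii)] (\textbf{The range of linear complexity}) For $p=2$ and $\gamma=1/(2\rho)$, the two bounds match in all parameters, up to universal constants in front and in the exponent. Thus an exponential restriction such as \eqref{eq:range} is necessary (Corollary~\ref{cor:main}). Analogous bounds hold for smooth functions with bounded gradients (Corollary~\ref{cor:smooth}).
\end{description}

The extrapolation in RED resembles the pattern move of Hooke and Jeeves \cite{HJ}. Its analysis combines the order relation of Ekeland \cite{Ek} with the principle, familiar from Jones \cite{Jones}, that a curve cannot bend at many scales without becoming long. Our hard function builds on that of Liu and Wu \cite{LW}. We take from them a maximum of branches containing smoothed nested tail norms, a penalty on negative coordinates, and the treatment of a radial term, which goes back to \cite{DGuz}. Hiding a chain by a random rotation is standard \cite{WS,CDHS}. The new ingredient is a family of convex functions $H_t$ that replaces the constant offsets of the branches.

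\subsection{Organization}
Section~\ref{sec:prelim} fixes the oracle model. Section~\ref{sec:red} analyzes RED. Section~\ref{sec:lower} proves the lower bound and combines the two results. Section~\ref{sec:conc} lists what remains open, and the appendix contains one deferred estimate.

\section{Preliminaries and notation}\label{sec:prelim}
Norms are Euclidean, logarithms are natural, and vector inequalities are coordinatewise. We write $x_+$ for the positive part of $x$ and $x_-:=(-x)_+$. The vector $x_{\ge t}$ keeps the coordinates $j\ge t$ of $x$ and is zero elsewhere; $x_{>t}$ and $x_{\le t}$ are defined likewise. The vectors $e_j$ form the standard basis, and $\mathbf 1$ is their sum. For weakly convex functions, the subdifferential $\partial$ obeys the sum, chain and maximum rules of convex analysis.

\subsection{HOME of a Lipschitz function}
\begin{fact}[{Proximal model and differentiability \cite[Sections~3 and~4.1]{ItsDEAL}}]\label{fact:home}
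Let $\gf:\R^n\to\R$ be $\rho$-weakly convex and bounded below, and let $p\in(1,2]$.
\begin{enumerate}
\item If $(p-1)/(\gamma R^{2-p})>\rho$, then $Q(\cdot;x)$ is strongly convex on the closed ball of radius $R$ about $x$.
\item If $\prox$ is single-valued on $\R^n$, then $\env$ is continuously differentiable and $\nabla\env(x)=\gamma^{-1}\|x-z\|^{p-2}(x-z)$, where $z=\prox(x)$.
\end{enumerate}
\end{fact}

We call $(p,\gamma)$ \textit{admissible} if $p\in(1,2]$ and
\begin{equation}\label{eq:adm}
\omega:=\frac{\rho\,(\gamma G)^{1/(p-1)}}{G}<p-1 .
\end{equation}

\begin{lemma}[HOPE as an implicit step]\label{lem:hope}
Let $\gf$ be $G$-Lipschitz, $\rho$-weakly convex and bounded below, and let $(p,\gamma)$ be admissible. Then $Q(\cdot;x)$ has exactly one local minimizer, namely $z=\prox(x)$. Moreover, $\nabla\env(x)\in\partial\gf(z)$, and $x-z=\lambda\nabla\env(x)$ for some $\lambda\in[0,\omega/\rho]$.
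\end{lemma}
\begin{proof}
A global minimizer exists by coercivity. Any local minimizer $z$ satisfies $\gamma^{-1}\|x-z\|^{p-2}(x-z)\in\partial\gf(z)$, so $\|x-z\|\le R:=(\gamma G)^{1/(p-1)}$. Since $\gamma R^{2-p}=R/G=\omega/\rho$, Fact~\ref{fact:home}(a) applies and gives uniqueness. The rest follows from Fact~\ref{fact:home}(b), with $\lambda=\gamma\|x-z\|^{2-p}$.
\end{proof}

\subsection{Oracle complexity}
At a query point $x$, the \textit{subgradient oracle} returns $\gf(x)$ and $\partial\gf(x)$. The \textit{proximal oracle} returns, in addition, $\prox(x)$ and $\env(x)$. An algorithm knows $n,G,\rho,\Delta,\eps,p,\gamma$. Its queries and its output are measurable functions of a random seed and the previous answers.

\begin{definition}[Dimension-free complexity]
We denote by $\Ts$ (respectively $\Tp$) the least number of subgradient (respectively proximal) queries with which some algorithm outputs an $\eps$-stationary point with probability at least $1/2$, for every $n$ and every $G$-Lipschitz, $\rho$-weakly convex $\gf:\R^n\to\R$ with $\gf(0)-\inf\gf\le\Delta$.
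\end{definition}

\section{RED: Recursive extrapolated descent}\label{sec:red}
The upper level uses the lower level only through the following property.

\begin{definition}[Descent routine]
Let $0<\alpha\le G$ and $\eta>0$. Given $x$, an \textit{$(\alpha,\eta)$-descent routine} either stops and correctly declares $x$ to be $\eps$-stationary, or returns $y$ with
\[
\gf(x)-\gf(y)\ge\alpha\|x-y\|+\eta .
\]
\end{definition}

Plain repetition needs at most $1+\Delta/\eta$ calls. RED instead searches along the extension of the displacement it has just made. A successful search gives a decrease without calling the routine. If the search fails, Lipschitz continuity forces the next displacement to turn away from the searched segment or to be long. Both outcomes improve the guarantee at the next scale.

\begin{algorithm}[ht]
\caption{RED (Recursive Extrapolated Descent)}\label{alg:red}
\begin{algorithmic}[1]
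\State \textbf{Initialization} Choose an $(\alpha,\eta)$-descent routine and an integer $M\ge1$. Set
\Statex \qquad $\tau=\frac{\alpha}{90GM}$, \quad $\alpha_k=\alpha\big(1-\frac{k}{2M^2}\big)$, \quad $h_k=(2+\tau)^k\frac{M\eta}{5G}$ \quad for $0\le k\le M^2$;
\Procedure{Descend}{$x,k$}
\If{$k=0$}
\State \Return the result of $M$ successive calls of the routine from $x$; \Comment{lower-level}
\EndIf
\State $y=\Call{Descend}{x,k-1}$, \ $v=(y-x)/\|y-x\|$;
\State Evaluate $\gf$ at $z_j=y+jh_{k-1}v$ for $0\le j<M$; \Comment{upper-level}
\State If $\gf(z_j)\le\gf(y)-(j\alpha_{k-1}+G)h_{k-1}$ for some $j$, set $z=z_j$; otherwise set $z=y$;
\State \Return $\Call{Descend}{z,k-1}$;
\EndProcedure
\State From $x=0$, repeat $x=\Call{Descend}{x,M^2}$. Halt as soon as the routine stops.
\end{algorithmic}
\end{algorithm}

\subsection{Decrease at every scale}
\begin{proposition}[Well-definedness and decrease]\label{prop:dec}
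Let $\gf$ be $G$-Lipschitz and $0\le k\le M^2$. Unless the routine stops, $\textsc{Descend}(x,k)$ returns a point $y\ne x$ with
\begin{equation}\label{eq:inv}
\gf(x)-\gf(y)\ge\alpha_k\sqrt{\|y-x\|^2+h_k^2}+4Gh_k .
\end{equation}
\end{proposition}
\begin{proof}
By Lipschitz continuity, \eqref{eq:inv} implies $\|y-x\|\ge4h_k$. For $k=0$, the decrease is at least $\alpha\|y-x\|+M\eta=\alpha\|y-x\|+5Gh_0$, which gives \eqref{eq:inv}.

Assume \eqref{eq:inv} at level $k$, and write $h=h_k$. Let $y,v,z$ be as in $\textsc{Descend}(x,k+1)$, and let $y'$ be its output. In $\R^{n+1}$, set
\[
V_1:=(y-x,h),\qquad V_2:=(y'-z,h),\qquad W:=(y'-x,2h).
\]
Since $h_{k+1}=2h+\tau h$ and $\alpha_{k+1}\le G$, it suffices to prove
\begin{equation}\label{eq:gain}
\Gamma:=\gf(x)-\gf(y')-\alpha_{k+1}\|W\|-8Gh\ \ge\ 5G\tau h=\frac{\alpha h}{18M}.
\end{equation}
If the search succeeds, then $\gf(x)-\gf(y')\ge\alpha_k(\|V_1\|+\|z-y\|+\|V_2\|)+9Gh$. The triangle inequality gives $\Gamma\ge Gh$, and \eqref{eq:gain} follows.

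Suppose that the search fails. Then $z=y$, $W=V_1+V_2$, and
\begin{equation}\label{eq:split}
\Gamma\ge\frac{\alpha}{2M^2}\big(\|V_1\|+\|V_2\|\big)+\frac\alpha2\big(\|V_1\|+\|V_2\|-\|V_1+V_2\|\big).
\end{equation}
Put $v_1=y-x$, $v_2=y'-y$ and $\ell=\max\{\|v_1\|,\|v_2\|\}$. If $\ell\ge Mh$, the first term of \eqref{eq:split} suffices. So let $\ell<Mh$, and write $v_2=tv+q$ with $q\perp v$. A direct computation gives
\[
D:=\|V_1\|^2\|V_2\|^2-\ip{V_1}{V_2}^2=\|v_1\|^2\|q\|^2+h^2\|v_1-v_2\|^2 .
\]
If $t\le0$, then $\|v_1-v_2\|\ge\ell$. If $t>0$, take $j=\lfloor t/h\rfloor<M$. The failed test and \eqref{eq:inv} give
\[
\gf(z_j)>\gf(y)-\alpha_k\|v_2\|-Gh\ge\gf(y')+3Gh .
\]
Hence $3h<\|z_j-y'\|\le h+\|q\|$, and so $D\ge h^2(\|v_1\|^2+\|v_1-v_2\|^2)$. In both cases, $D\ge h^2\ell^2/2$. Finally, $\ell\ge4h$ implies $\|V_i\|\le\sqrt{17/16}\,\ell$, and therefore
\[
\|V_1\|+\|V_2\|-\|V_1+V_2\|
\ge\frac{\|V_1\|\|V_2\|-\ip{V_1}{V_2}}{\|V_1\|+\|V_2\|}
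\ge\frac{D}{2\|V_1\|\|V_2\|(\|V_1\|+\|V_2\|)}
\ge\frac{h^2}{9\ell}\ge\frac{h}{9M}.
\]
The second term of \eqref{eq:split} now gives \eqref{eq:gain}.
\end{proof}

\begin{proposition}[Number of calls]\label{prop:calls}
Let $\gf$ be $G$-Lipschitz with $\gf(0)-\inf\gf\le\Delta$, and let $N_0:=\Delta/\eta\ge e^4$. With $M=\lceil\frac12\sqrt{\log N_0}\rceil$, RED halts after at most
\[
3N_0\exp\Big(-\frac{\alpha}{540G}\sqrt{\log N_0}\Big)
\]
calls of the routine and at most as many further evaluations of $\gf$.
\end{proposition}
\begin{proof}
One run of $\textsc{Descend}(x,M^2)$ makes at most $M2^{M^2}$ calls and at most as many evaluations. If it is completed, it decreases $\gf$ by at least
\[
4Gh_{M^2}=\tfrac45\eta\,M2^{M^2}(1+\tau/2)^{M^2}\ge\tfrac45\eta\,M2^{M^2}\exp\Big(\frac{\alpha M}{270G}\Big).
\]
The completed runs thus account for at most $\frac54N_0\exp(-\alpha\sqrt{\log N_0}/(540G))$ calls. Since $M\le\sqrt{\log N_0}\le N_0^{0.3}$, the last run accounts for at most $N_0^{0.3+\log2}\le N_0\exp(-\sqrt{\log N_0}/540)$.
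\end{proof}

\subsection{Lower-level routines}
Let $\delta:=(\gamma\eps)^{1/(p-1)}$. A point $x$ is $\eps$-stationary if and only if $\|x-\prox(x)\|\le\delta$, and $N_p=\Delta/(\eps\delta)$. For $\eps\le G$, condition \eqref{eq:adm} gives $\delta\le\eps/\rho$, so $N_p\ge N$. As in \cite[Section~4.1]{ItsDEAL}, an \textit{inexact HOPE point} at $x$ is allowed a relative error and a value error. We require
\begin{equation}\label{eq:inexact}
\|y-\prox(x)\|\le\|x-y\|,\qquad Q(y;x)\le\env(x)+\eps\delta/32 .
\end{equation}

\begin{theorem}[Upper bounds]\label{th:upper}
Let $(p,\gamma)$ be admissible, $0<\eps\le G$, and $N\ge2$.
\begin{enumerate}
\item RED finds an $\eps$-stationary point with at most $96\,\cE_{c_0}(N_p)$ inexact HOPE points and at most as many values of $\gf$. In particular, $\Tp\le192\,\cE_{c_0}(N_p)$.
\item If $p=2$ and $\gamma=1/(2\rho)$, then $\Ts\le C(G/\eps)^2\cE_{c_0}(N)$ for a universal constant $C$.
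\end{enumerate}
Both algorithms are deterministic.
\end{theorem}
\begin{proof}
(a) Compute $y$ satisfying \eqref{eq:inexact}. If $\|x-y\|\le\delta/2$, then $\|x-\prox(x)\|\le\delta$, and we stop. Otherwise, since $\env\le\gf$,
\[
\gf(x)-\gf(y)\ge\frac{\|x-y\|^p}{p\gamma}-\frac{\eps\delta}{32}\ge\frac\eps4\|x-y\|-\frac{\eps\delta}{32}\ge\frac\eps8\|x-y\|+\frac{\eps\delta}{32}.
\]
This is an $(\eps/8,\eps\delta/32)$-descent routine, and Proposition~\ref{prop:calls} applies with $N_0=32N_p$.

(b) The model $Q(\cdot;x)$ is $\rho$-strongly convex. Its minimizer $z$ lies in the ball of radius $G/(2\rho)$ about $x$, on which its subgradients have norm at most $2G$. After $J$ steps, the averaged projected subgradient method of \cite{LSB} has error at most $2(2G)^2/(\rho(J+1))$. Thus $O(G^2/\eps^2)$ queries give $y$ with $Q(y;x)\le Q(z;x)+\eps^2/(16\rho)$.

If $Q(y;x)\ge\gf(x)-\eps^2/(16\rho)$, then $\frac\rho2\|x-z\|^2\le\eps^2/(8\rho)$. Hence $x$ is $\eps$-stationary, and we stop. Otherwise,
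\[
\gf(x)-\gf(y)\ge\rho\|x-y\|^2+\frac{\eps^2}{16\rho}\ge\frac\eps8\|x-y\|+\frac{\eps^2}{32\rho}.
\]
Apply Proposition~\ref{prop:calls} with $N_0=32N$.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}
The hard function is a maximum of $T$ branches, and one query reveals one branch. Branch $t$ has the form $H_t-P_t$, where $P_t$ contains a smoothed norm of the coordinates $j\ge t$. If the offsets $H_t$ were constants, as in \cite{LW}, many branches with tail norms at different scales could be active together. Their gradients are nearly orthogonal, and their average can have norm of order $1/\sqrt{\log T}$. This is the origin of the exponential restriction on the gap. We choose $H_t$ so that, in this situation, the gradients of the offsets share a large common component.

Throughout this section we fix
\begin{equation}\label{eq:par}
0<\sigma\le\tfrac1{20},\qquad 1\le m\le\sigma^{-2},\qquad T\ge2m,\qquad 0<a\le\exp\big(-\sigma\sqrt{1+\log T}\big),
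\end{equation}
where $m$ and $T$ are integers.

\subsection{Convex offsets}
For $u,x\in\R^T$ and $1\le t\le T$, define
\begin{gather*}
(Ku)_i:=\sum_{j=1}^i\frac{u_j}{\sqrt{i-j+1}},\qquad U_t(u):=\sum_{i=1}^te^{-(Ku)_i},\qquad
\cU_t:=\{u\ge0\mid\|u\|\le\sigma,\ u_{>t}=0\},\\
H_t(x):=\max_{u\in\cU_t}\big\{-U_t(u)-\ip ux\big\}.
\end{gather*}
The function $U_t$ is convex. It is strictly convex on $\cU_t$, because $K$ is triangular with unit diagonal. We denote the unique maximizer by $u^t(x)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:speed}
a\le e^{-(Ku)_i}\le1\qquad\text{for all }u\in\cU_T .
\end{equation}

\begin{lemma}[Tangent estimate]\label{lem:tan}
Let $1\le s<t\le T$, $u,u'\in\cU_T$ and $y=-\nabla U_t(u)$. Then
\[
U_t(u)-U_s(u')+\ip{u-u'}{y}\le6\|y_{>s}\| .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tan}.
\end{proof}

\begin{lemma}[Properties of the offsets]\label{lem:H}
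\leavevmode
\begin{enumerate}
\item $H_t$ is convex and continuously differentiable, depends only on $x_{\le t}$, and has gradient $-u^t(x)$. Moreover, $H_t\ge-t$ everywhere, and $H_t(x)\le0$ for $x\ge0$.
\item If $s<t$ and $x_{>s}\ge0$, then $H_s(x)-H_t(x)\ge(t-s)a$.
\item For every $x\ge0$ and every $t$, there is a vector $d\ge0$ such that
\begin{align}
H_s(x)-H_t(x)&\le6\big(\|x_{>s}\|+\|d\|\big)&&\text{for all }s<t,\label{eq:deficit}\\
\ip{u^j(x)}{d}&\ge\sigma\|d\|-\big(H_t(x)-H_j(x)\big)&&\text{for all }j\ge t.\label{eq:align}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This follows from Danskin's theorem and from $0\in\cU_t$.

(b) Use $u^t(x)_{\le s}$ as a candidate in the definition of $H_s(x)$, and apply \eqref{eq:speed}.

(c) Write $u^j=u^j(x)$, and set $y=-\nabla U_t(u^t)$ and $d=(y-x)_+$. Note that $y\ge0$ and $y_{>t}=d_{>t}=0$. The optimality of $u^t$ gives
\begin{equation}\label{eq:opt}
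\ip{u^t}{y-x}=\max_{u\in\cU_t}\ip u{y-x}=\sigma\|d\| .
\end{equation}
For $s<t$, we have
\[
H_s(x)-H_t(x)=\big[U_t(u^t)-U_s(u^s)+\ip{u^t-u^s}{y}\big]+\ip{u^s-u^t}{y-x}.
\]
The last term is nonpositive by \eqref{eq:opt}. Lemma~\ref{lem:tan} and $0\le y\le x+d$ now give \eqref{eq:deficit}. For $j\ge t$, we use $U_j\ge U_t$, the convexity of $U_t$, and \eqref{eq:opt}:
\[
H_j(x)\le-U_t(u^j)-\ip{u^j}{x}\le H_t(x)+\ip{u^j-u^t}{y-x}\le H_t(x)+\ip{u^j}{d}-\sigma\|d\| .\qedhere
\]
\end{proof}

\subsection{The hard function}
Set
\[
\beta:=\frac{\sigma\sqrt m}5,\qquad r:=\frac{ma}\sigma,\qquad b:=\frac{100r}\sigma,\qquad\theta:=\frac a{\sigma\sqrt m},\qquad\zeta:=\frac\theta{\sqrt T}.
\]
Then $\beta\le1/5$ and $\zeta\sqrt T=\theta\le r\le b/2$. Let $\chi$ be the Huber function, with $\chi(R)=R^2/(2b)$ for $0\le R\le b$ and $\chi(R)=R-b/2$ for $R\ge b$. With $\widehat x:=(x-\zeta\mathbf 1)_+$, define
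\begin{gather*}
R_t(x):=\|\widehat x_{\ge t}\|,\qquad P_t(x):=\beta x_t+20\chi(R_t(x)),\qquad B_t:=H_t-P_t,\\
F(x):=\max\{-2T,B_1(x),\dots,B_T(x)\}+\sigma\|x_-\| .
\end{gather*}
The truncation $F_t(x)$ is given by the same formula, using only the branches $B_1,\dots,B_t$ and with $x$ replaced by $x_{\le t}$.

The function $R_t$ is the distance to a convex set, and $\chi\circ R_t$ is its Moreau envelope with parameter $b$. Hence $\chi\circ R_t$ has a $(1/b)$-Lipschitz gradient, and
\begin{equation}\label{eq:grad}
-\nabla B_t(x)=u^t(x)+\beta e_t+\frac{20\,\widehat x_{\ge t}}{\max\{R_t(x),b\}}\ \ge0 .
\end{equation}
Each subgradient of $\|x_-\|$ has the form $-q$ with $q\ge0$, $\|q\|\le1$ and $\ip qx\le0$. If $x\not\ge0$, then $\|q\|=1$.

\begin{lemma}[Regularity and locality]\label{lem:F}
\leavevmode
\begin{enumerate}
\item $F$ and $F_t$ are $21$-Lipschitz, $(20/b)$-weakly convex, at least $-2T$, and nonpositive at every $x\ge0$.
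\item If $-g\in\partial F(x)$, then $g\ge0$ and $\ip gx\le2T+20b$.
\item If $-g\in\partial F_t(x)$, then $g_{>t}=0$ and $0\le g_t\le2\sigma+\beta+20(x_t)_+/b$.
\item If $x_t\le2\theta$ and $0<x_j<\zeta$ for all $j>t$, then $F=F_t$ near $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (c), and the sign in (b), follow from Lemma~\ref{lem:H}(a) and \eqref{eq:grad}.

For the rest of (b), note that $\ip{u^t(x)}x\le-H_t(x)$ and $\ip{\widehat x_{\ge t}}x\le R_t^2+rR_t$. Since $R_t+r\le\chi(R_t)+b$, formula \eqref{eq:grad} gives $\ip{-\nabla B_t(x)}x\le-B_t(x)+20b$. An active branch satisfies $B_t(x)\ge-2T$, and the penalty contributes a nonpositive amount.

For (d), we have $P_t(x)\le2\beta\theta+40\theta^2/b\le4a/5$. By Lemma~\ref{lem:H}(b), every $j>t$ satisfies $B_j(x)\le H_j(x)\le H_t(x)-a<B_t(x)$. These branches therefore stay inactive near $x$. Near $x$, the coordinates $j>t$ contribute neither to the tail norms nor to the penalty.
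\end{proof}

\begin{proposition}[Absence of small subgradients]\label{prop:slope}
If $R_{T-m+1}(x)<r$, then every element of $\partial F(x)$ has norm at least $\sigma/10$.
\end{proposition}
\begin{proof}
Let $-g\in\partial F(x)$. If $x\not\ge0$, then $g\ge\sigma q$ for a unit vector $q\ge0$, and we are done. So let $x\ge0$, and omit the argument $x$. Then $P_j\ge0$ and $\|x_{\ge j}\|\le R_j+r$ for all $j$.

We need a counting estimate. Suppose that $R_t<r$ and that $\mathcal J\subseteq\{t,\dots,T\}$ has $J\ge m$ elements. Then
\begin{equation}\label{eq:count}
\sum_{j\in\mathcal J}P_j<2r\beta\sqrt J+J\,\frac{10r^2}{b}\le J\sigma r\Big(\frac25+\frac1{10}\Big)=\frac{Jma}2 .
\end{equation}
Applied to the last $m$ indices, \eqref{eq:count} gives some $j$ with $P_j<T$, and hence $B_j>-2T$. The constant $-2T$ is thus inactive. Consequently,
\[
g\ge\sum_j\pi_j(-\nabla B_j)
\]
for a probability vector $\pi$ supported on active branches. Let $s$ be the smallest active index. Let $t$ be a median of $\pi$ in its support, so that $\{j\le t\}$ and $\{j\ge t\}$ each have weight at least $1/2$. Any two active indices $i,j$ satisfy $H_i-H_j=P_i-P_j$. We distinguish three cases, each of which uses one of the three terms in \eqref{eq:grad}.

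\textit{Case 1: $R_t\ge\frac\sigma{100}\max\{R_s,b\}$.} Every active $j\le t$ has $R_j\le R_s$ and $\widehat x_{\ge j}\ge\widehat x_{\ge t}$. Hence $g\ge10\,\widehat x_{\ge t}/\max\{R_s,b\}$, and $\|g\|\ge\sigma/10$.

\textit{Case 2: $R_t<r$.} Let $t=t_1<\dots<t_J$ be the active indices from $t$ onward. By Lemma~\ref{lem:H}(b), $P_{t_i}\ge H_{t_i}-H_{t_J}\ge(J-i)a$. Thus $\sum_iP_{t_i}\ge J(J-1)a/2$, which contradicts \eqref{eq:count} if $J\ge m+1$. So $J\le m$, and $\|g\|\ge\beta\|\pi_{\ge t}\|\ge\beta/(2\sqrt m)=\sigma/10$.

\textit{Case 3: neither of the above.} Since $r=\sigma b/100$, we have $r\le R_t<\sigma R_s/100$ and $R_s>b$. In particular, $s<t$. Moreover, $P_s\ge10R_s$ and $P_t\le\beta(R_t+r)+20R_t\le21R_t$. Take $d$ from Lemma~\ref{lem:H}(c). By \eqref{eq:deficit},
\[
10R_s-21R_t\le H_s-H_t\le6\big(R_s+R_t+\|d\|\big).
\]
It follows that $\|d\|\ge R_s/2>50R_t/\sigma$. For every active $j\ge t$, we obtain $H_t-H_j\le P_t\le21R_t\le\sigma\|d\|/2$. Then \eqref{eq:align} gives $\ip{u^j}d\ge\sigma\|d\|/2$. These indices have weight at least $1/2$, and $d\ge0$. Therefore $\ip gd\ge\sigma\|d\|/4$, and $\|g\|\ge\sigma/4$.
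\end{proof}

\subsection{Randomized algorithms}
\begin{theorem}[Lower bounds]\label{th:lower}
There is a universal constant $c>0$ with the following property. If $(p,\gamma)$ is admissible, $0<\eps\le10^{-4}G$, and $N\ge10^5$, then
\[
\Ts\ge c\,\frac{G^2}{\eps^2}\,\cE_{440}(N),\qquad
\Tp\ge c\min\Big\{\frac{G^2}{\eps^2},\frac1{\sqrt\omega}\Big\}\,\cE_{440}(N)\ge c\,\cE_{440}(N).
\]
The hard functions are coercive.
\end{theorem}
\begin{proof}
\textit{Step 1: parameters.} Let $\sigma=440\eps/G$. Take $m=\lfloor\sigma^{-2}\rfloor$ for the subgradient oracle and $m=\lfloor\min\{\sigma^{-2},\omega^{-1/2}\}\rfloor$ for the proximal oracle. Set
\[
a=\exp\big(-\sigma\sqrt{1+\log(mN)}\big),\qquad T=\lfloor maN/4000\rfloor .
\]
Since $\sigma\sqrt{1+\log m}\le\sigma\sqrt m\le1$, we have $aN\ge e^{-1}\cE_{440}(N)\ge e^{-1}N^{0.95}\ge8000$. Thus \eqref{eq:par} holds, and $T-m\ge T/2\ge m\,\cE_{440}(N)/(16000e)$. It suffices to show that $T-m$ queries are not enough.

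Rescale the variable and the function values, and transform $\gamma$ accordingly. This leaves $\eps/G$, $N$ and $\omega$ unchanged, so we may assume
\[
G=22,\qquad\rho=\frac{5\sigma^2}{ma}.
\]
Then $\eps=\sigma/20$, $\Delta=maN/2000\ge2T$, $20/b=\rho/25$, and $\eps/\rho=r/100$.

\textit{Step 2: the instances.} Let $V\in\R^{n\times T}$ have orthonormal columns $v_1,\dots,v_T$. For $w\in\R^n$, put $X(w):=V^\top w+\frac\zeta2\mathbf 1$ and
\[
\Phi(w):=\max\{F(X(w)),22\|w\|-A\},\qquad\Phi_t(w):=\max\{F_t(X(w)),22\|w\|-A\}.
\]
Here $A>2T$ is so large that $242(2T+20b)/(A-2T)<\sigma^2/400$. By Lemma~\ref{lem:F}(a), these functions are coercive, $G$-Lipschitz and $\rho$-weakly convex, with initial gap at most $2T$. All of them equal $22\|w\|-A$ for $\|w\|>A$. The function $\Phi_t$ depends only on the columns $v_1,\dots,v_t$.

We claim that
\begin{equation}\label{eq:nostat}
\mathrm{dist}(0,\partial\Phi(w))>\eps\qquad\text{if }\|w\|>A\ \text{ or }\ R_{T-m+1}(X(w))<r .
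\end{equation}
If only one of the two terms of $\Phi$ is active, this is clear from Proposition~\ref{prop:slope}. If both are active, then $22\|w\|\ge A-2T$, and each subgradient has the form
\[
\xi=-\nu Vg+22(1-\nu)w/\|w\|,\qquad\nu\in[0,1],\quad-g\in\partial F(X(w)).
\]
Lemma~\ref{lem:F}(b) gives $\ip{Vg}w\le\ip g{X(w)}\le2T+20b$. Hence
\[
\|\xi\|^2\ge\frac12\Big(\frac\sigma{10}\Big)^2-\frac{11(2T+20b)}{\|w\|}>\frac{\sigma^2}{400}=\eps^2 .
\]

\textit{Step 3: one query reveals one column.} Let $A':=A+G/\rho$. Call $w$ \textit{$t$-blind} if $\|w\|>A'$, or if $|\ip{v_j}w|<\zeta/2$ for all $j\ge t$. We show that $\Phi$ and $\Phi_t$ give the same oracle answer at a $t$-blind point $w$. They agree near $w$ by Step~2 or Lemma~\ref{lem:F}(d), which settles the subgradient oracle.

For the proximal oracle, let $z$ be the HOPE point of $\Phi_t$ at $w$. It suffices to show that $\Phi=\Phi_t$ near $z$. Indeed, $z$ is then a local minimizer of the proximal model of $\Phi$, and Lemma~\ref{lem:hope} identifies it as the HOPE point of $\Phi$.

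If $\|w\|>A'$, then $\|z\|>A$, and we are done. Otherwise, put $x=X(z)$. By Lemma~\ref{lem:hope} and the maximum rule,
\[
(1+\kappa)z=w+\lambda'Vg
\]
for some $\kappa\ge0$, $\lambda'\in[0,\omega/\rho]$ and $-g\in\partial F_t(x)$. Here $\kappa$ accounts for the radial term. Lemma~\ref{lem:F}(c) shows that $0<x_j<\zeta$ for $j>t$. Together with $\omega m^2\le1$, it also gives
\[
x_t\le\zeta+\frac\omega\rho\Big(\frac{11}5\sigma\sqrt m+\frac\rho{25}(x_t)_+\Big)\le\theta+\frac{11}{25}\theta+\frac1{25}(x_t)_+ .
\]
Thus $x_t\le2\theta$, and Lemma~\ref{lem:F}(d) applies.

\textit{Step 4: random rotation.} Fix an algorithm with $T-m$ queries, and draw $V$ uniformly, independently of its seed. Consider the auxiliary run in which the $t$-th query $w^t$ is answered using $\Phi_t$. Denote its output by $w^{T-m+1}$.

Each $w^t$ is determined by the seed and $v_1,\dots,v_{t-1}$. Given these, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $n-T$. By Chebyshev's inequality and a union bound, the probability that some $w^t$ is not $t$-blind is at most $4T^2A'^2/(\zeta^2(n-T))$. Choose $n$ so that this is less than $1/2$.

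Suppose that every $w^t$ is $t$-blind. By Step~3 and induction, the auxiliary run is the true run on $\Phi$. If its output $w$ were $\eps$-stationary, Lemma~\ref{lem:hope} would give a point $z$ with $\mathrm{dist}(0,\partial\Phi(z))\le\eps$ and $\|z-w\|\le\eps/\rho=r/100$. But $w$ is $(T-m+1)$-blind and $R_{T-m+1}$ is $1$-Lipschitz. So either $\|z\|>A$ or $R_{T-m+1}(X(z))\le r/100$, contradicting \eqref{eq:nostat}. Averaging over $V$, we find a fixed $V$ for which the algorithm succeeds with probability less than $1/2$.
\end{proof}

\subsection{Consequences}
The next statement combines Theorems~\ref{th:upper} and~\ref{th:lower}. Below, $c$ and $C$ denote positive universal constants.

\begin{corollary}[Dependence on the initial gap]\label{cor:main}
Let $(p,\gamma)$ be admissible and $0<\eps\le10^{-4}G$.
\begin{enumerate}
\item If all other parameters are fixed and $\Delta\to\infty$, then
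\[
\Delta\exp\Big(-(440+o(1))\frac\eps G\sqrt{\log\Delta}\Big)\le\Tp\le\Delta\exp\Big(-(c_0-o(1))\frac\eps G\sqrt{\log\Delta}\Big).
\]
\item If $p=2$, $\gamma=1/(2\rho)$ and $N\ge10^5$, then both $\Tp$ and $(\eps/G)^2\Ts$ lie between $c\,\cE_{440}(N)$ and $C\,\cE_{c_0}(N)$.
\item Along any sequence of parameters as in \textup{(b)}, we have $\Ts=\Omega(\rho G^2\Delta/\eps^4)$ if and only if $\log(\rho\Delta/\eps^2)=O(G^2/\eps^2)$.
\end{enumerate}
\end{corollary}

In the setting of (b), the order $\Delta\eps^{-2}$, which is the case $\vartheta=1$ of the ItsDEAL bound, is therefore optimal once $G\ge\eps\sqrt{\log N}$. It is not optimal when $G=o(\eps\sqrt{\log N})$. The same transition occurs for gradient descent.

\begin{corollary}[Smooth functions with bounded gradients]\label{cor:smooth}
Consider $G$-Lipschitz functions $f$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. Let $0<\eps\le10^{-4}G$ and $N':=L\Delta/\eps^2\ge2\cdot10^5$. The dimension-free number of value and gradient queries needed to find $x$ with $\|\nabla f(x)\|\le\eps$ lies between $c\,\cE_{440}(N')$ and $C\,\cE_{c_0}(N')$, for deterministic and for randomized algorithms.
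\end{corollary}
\begin{proof}
If $\|\nabla f(x)\|>\eps$, then $y=x-\nabla f(x)/L$ satisfies $f(x)-f(y)\ge\frac\eps8\|x-y\|+\eps^2/(32L)$. Proposition~\ref{prop:calls} gives the upper bound.

For the lower bound, take $p=2$, $\rho=L/2$, $\gamma=1/L$ and $f=\env$. The gradient of a Moreau envelope is $\max\{1/\gamma,\rho/(1-\rho\gamma)\}$-Lipschitz \cite[Lemma~2.5]{DDsaddle}, and this constant equals $L$. The function $f$ is $G$-Lipschitz by Lemma~\ref{lem:hope}, and its initial gap is at most that of $\gf$. One proximal query determines $f(x)$ and $\nabla f(x)$, so Theorem~\ref{th:lower} applies.
\end{proof}

\section{Concluding remarks}\label{sec:conc}
For Lipschitz costs and $\eps\le10^{-4}G$, the linear dependence of two-level smoothing methods on the initial gap can be improved by a factor $\exp(\Theta((\eps/G)\sqrt{\log\Delta}))$, and no further. The saving is substantial only when $\log N$ is much larger than $G^2/\eps^2$. The result thus concerns the limits of worst-case analysis, and we make no claim about the practical speed of RED.

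We have not determined the constant in the exponent, and we made no attempt to optimize the values $1/4320$ and $440$. For $p<2$, our bounds on $\Tp$ agree in their dependence on $\Delta$, but their prefactors differ in $\eps$, $\gamma$ and $\rho$.

\appendix
\section{Deferred proof of Section~\ref{sec:lower}}\label{app:tan}
\begin{proof}[Proof of Lemma~\ref{lem:tan}]
Extend $Ku$ by zero to the indices $i\le0$. We first show that, for $u\in\cU_T$ and every set $I=\{l+1,\dots,l+h\}$ of consecutive integers with $l+h\le T$,
\begin{equation}\label{eq:blo}
\frac1h\sum_{i\in I}(Ku)_i\le\min_{i\in I}(Ku)_i+3\sigma .
\end{equation}
This is the bounded lower oscillation property of Coifman and Rochberg \cite{CR}.

Let $k(i)=i^{-1/2}$ for $i\ge1$ and $k(i)=0$ otherwise. Let $c_j$ be the average of $k(i-j+1)$ over $i\in I$ minus its minimum over $i\in I$. Since $u\ge0$, the average in \eqref{eq:blo} exceeds the minimum by at most $\sum_jc_ju_j$. We have $c_j=0$ for $j>l+h$, and $c_j\le2/\sqrt h$ for all $j$. For $j\le l-h$, the mean value theorem gives $c_j\le\frac h2(l-j+2)^{-3/2}$. Hence $\sum_jc_j^2\le8+\frac18<9$, and \eqref{eq:blo} follows from the Cauchy--Schwarz inequality.

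Now put $z=Ku$, $z'=Ku'$ and $h=t-s$. We have $y_j=\sum_{i=j}^te^{-z_i}(i-j+1)^{-1/2}$, so the quantity to be estimated is
\[
\Xi=\sum_{i\le s}\big[e^{-z_i}(1+z_i-z_i')-e^{-z_i'}\big]+\sum_{i=s+1}^te^{-z_i}(1+z_i-z_i') .
\]
Each bracket is nonpositive, and it vanishes for $i\le0$. With $I=\{s-h+1,\dots,t\}$, we obtain
\[
\Xi\le\sum_{i\in I}e^{-z_i}(1+z_i-z_i')-\sum_{i=s-h+1}^se^{-z_i'} .
\]
Let $\mu$ and $\mu'$ be the minima of $z$ and $z'$ on $I$, and set $\xi=\mu-\mu'$. Since $|I|=2h$, inequality \eqref{eq:blo} gives
\begin{equation}\label{eq:osc}
\sum_{i\in I}(z_i-\mu)\le6\sigma h,\qquad\sum_{i\in I}(z_i'-\mu')\le6\sigma h .
\end{equation}
For $i\in I$, we have
\[
e^{-z_i}(1+z_i-z_i')\le e^{-z_i}(1+z_i-\mu)+e^{-z_i}\xi\le e^{-\mu}(1+\xi_+).
\]
By Jensen's inequality and \eqref{eq:osc}, $\sum_{i=s-h+1}^se^{-z_i'}\ge he^{-\mu'-6\sigma}$. Since $6\sigma\le0.3$, we also have $e^{\xi-6\sigma}\ge e^{0.7}\xi_+\ge2\xi_+$. Therefore
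\begin{equation}\label{eq:Xi}
\Xi\le he^{-\mu}\big(2+2\xi_+-e^{\xi-6\sigma}\big)\le2he^{-\mu}.
\end{equation}
On the other hand, $e^{-z_i}\ge e^{-\mu}(1-(z_i-\mu))$ and \eqref{eq:osc} yield
\[
\sqrt h\,\|y_{>s}\|\ge\sum_{j=s+1}^ty_j\ge\sum_{i=s+1}^te^{-z_i}\sqrt{i-s}\ge e^{-\mu}h^{3/2}\Big(\frac23-6\sigma\Big)\ge\frac13e^{-\mu}h^{3/2}.
\]
Together with \eqref{eq:Xi}, this proves $\Xi\le6\|y_{>s}\|$.
\end{proof}

\end{document}
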